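# A Least Squares Proof of the Optimality Criterion without Constraint Qualifications for Linear Semidefinite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linear problem of Semidefinite Programming whose variable is restricted to a polyhedron. Kostyukova and Tchemisova characterized its optimal solutions, without any constraint qualification, by multipliers built on the subspace of immobile indices. We give a short direct proof of their criterion. At any feasible point, the sum of squared residuals of the optimality conditions attains its minimum over the admissible multipliers. A zero minimum proves optimality, and a positive minimum gives a better feasible point by an explicit formula. The proof needs no strictly feasible point and invokes no theorem on multipliers, duality or separation. Its only tools are the spectral theorem and the Bolzano–Weierstrass theorem. The argument is compared with the known proofs.

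**Key words.** Semidefinite Programming (SDP), subspace of immobile indices, Constraint Qualification (CQ), optimality conditions, least squares.

**AMS subject classification.** 90C22, 90C25, 90C46

## 1 Introduction

This paper deals with optimality conditions for linear Semidefinite Programming (SDP). In contrast to Linear Programming, an optimal solution of an SDP problem may have no Lagrange multipliers. One must therefore either impose a constraint qualification (CQ) or admit more general multipliers.

The second approach underlies the facial reduction of Borwein and Wolkowicz [4], which was developed for SDP by Ramana, Tunçel and Wolkowicz [12]. Simplified treatments of the resulting duality theory were given by Lourenço and Pataki [10] and by Pataki [11]. Starting from Semi-Infinite Programming, Kostyukova and Tchemisova [8] introduced the *subspace of immobile indices*, which is the common kernel of the constraint matrices at all feasible points. Their main result [8, Theorem 2] is a CQ-free optimality criterion in terms of this subspace. It allows any finite system of additional linear equations and inequalities.

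The proofs known to us follow one plan. The problem is regularized, the new matrix constraint is shown to be strictly feasible, and a multiplier theorem for strictly feasible problems is applied. The last step carries most of the difficulty, particularly because the linear inequalities need not be strictly feasible.

Our aim is to prove the criterion, in its full generality, without these steps. We minimize the squared residual of the optimality conditions. The definition of an immobile index ensures that the minimum is attained, and a nonzero residual then yields a better feasible point.

The techniques have known sources. Least squares residuals were used by Dax [5] to prove Farkas' lemma. Kager [7] proves that lemma using minimal representations and the Bolzano–Weierstrass theorem (see also [3, Proposition 2.41]). The device of shortening an unbounded sequence along its limit direction comes from the existence theory in Auslender and Teboulle [1] and Bertsekas and Tseng [2]. Our contribution is the observation that immobility makes these techniques apply directly to the semidefinite criterion. No result of the cited works is assumed in the proof.

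Section 2 describes the problem and its multipliers. Section 3 contains the proof of the criterion and an example. In section 4, the proof is compared with the earlier ones, and section 5 concludes.

## 2 Linear semidefinite programming problem: immobile indices and multipliers

Let $\mathcal S(k)$ be the space of real symmetric $k\times k$ matrices and $\mathcal P(k)$ its positive semidefinite cone. For square matrices of equal order, put $A\bullet B:=\operatorname{trace}(AB)$. By the spectral theorem, each matrix in $\mathcal P(k)$ is a sum of at most $k$ matrices $\theta\theta^T$ with $\theta\ne0$. In particular, for $A\preceq0$ the equalities $l^TAl=0$ and $Al=0$ are equivalent.

Consider the problem

$$\min_{x\in Q}\ c^Tx\quad\text{s.t.}\quad \mathcal A(x):=A_0+\sum_{j=1}^nA_jx_j\preceq0, \tag{1}$$

where $c\in\mathbb R^n$, $A_0,\dots,A_n\in\mathcal S(s)$, and

$$Q:=\{x\in\mathbb R^n:\ h_i^Tx=b_i,\ i\in I_1,\quad h_i^Tx\le b_i,\ i\in I_2\}.$$

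Here $I_1$ and $I_2$ are disjoint finite sets, $I:=I_1\cup I_2$, and $h_i=(h_{i1},\dots,h_{in})^T$. Let $\mathcal X$ be the feasible set of (1), assumed nonempty. Following [8], the *subspace of immobile indices* is

$$\mathcal M:=\{l\in\mathbb R^s:\ l^T\mathcal A(x)l=0\ \ \forall x\in\mathcal X\}=\{l\in\mathbb R^s:\ \mathcal A(x)l=0\ \ \forall x\in\mathcal X\}. \tag{2}$$

Put $s_*:=\dim\mathcal M$ and $p_*:=s-s_*$. Fix any matrices $M\in\mathbb R^{s\times s_*}$ and $N\in\mathbb R^{s\times p_*}$ whose columns form bases of $\mathcal M$ and $\mathcal M^\perp$, respectively. If $s_*=0$ or $p_*=0$, the terms containing the corresponding matrix are omitted.

A *multiplier* is an element of the closed convex cone

$$K:=\{y=(\Pi,\Gamma,\lambda):\ \Pi\in\mathcal P(p_*),\ \ \Gamma\in\mathbb R^{s\times s_*},\ \ \lambda\in\mathbb R^{I},\ \ \lambda_i\ge0,\ i\in I_2\}.$$

For such triples we use the entrywise inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$. Each multiplier combines the constraints into one affine function of $x$:

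$$\varphi_y(x):=(N\Pi N^T+M\Gamma^T)\bullet\mathcal A(x)+\sum_{i\in I}\lambda_i(h_i^Tx-b_i).$$

This function and its constant gradient $\nabla\varphi_y\in\mathbb R^n$ depend linearly on $y$. If $\Pi=\sum_r\theta_r\theta_r^T$, then

$$\varphi_y(x)=\sum_r(N\theta_r)^T\mathcal A(x)(N\theta_r)+\operatorname{trace}(\Gamma^T\mathcal A(x)M)+\sum_{i\in I}\lambda_i(h_i^Tx-b_i). \tag{3}$$

For $x\in\mathcal X$ and $y\in K$, **every summand in (3) is nonpositive**. The trace and the summands with $i\in I_1$ are in fact zero.

The next lemma records two elementary observations, which appear in other forms in [8, Lemma 1 and formula (50)].

**Lemma 1**

*(a) A vector $x$ belongs to $\mathcal X$ if and only if $\varphi_y(x)\le0$ for all $y\in K$.*

*(b) If $y=(\Pi,\Gamma,\lambda)\in K$ and $\varphi_y\equiv0$, then $\Pi=0$.*

**Proof.** (a) Necessity was just noted. Conversely, let $\varphi_y(x)\le0$ for all $y\in K$. The multipliers $(0,0,\lambda)$ give $x\in Q$, and the multiplier $(0,\mathcal A(x)M,0)$ gives $\mathcal A(x)M=0$. Write an arbitrary $l\in\mathbb R^s$ as $M\eta+N\theta$. Then

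$$l^T\mathcal A(x)l=(N\theta)^T\mathcal A(x)(N\theta)=\varphi_{(\theta\theta^T,0,0)}(x)\le0.$$

(b) For each $x\in\mathcal X$, the nonpositive summands in (3) add up to zero, so they all vanish. By (2), $N\theta_r\in\mathcal M\cap\mathcal M^\perp=\{0\}$. The columns of $N$ are independent, so every $\theta_r$ is zero. ■

## 3 Optimality conditions

### 3.1 The criterion and its proof

The following statement is Theorem 2 of [8].

**Theorem 1** *A point $x^0\in\mathcal X$ is optimal in problem (1) if and only if there is a multiplier $(\Pi,\Gamma,\lambda)\in K$ such that, with $\Omega=N\Pi N^T$ and $\Upsilon=M\Gamma^T$,*

$$(\Omega+\Upsilon)\bullet A_j+c_j+\sum_{i\in I}\lambda_ih_{ij}=0,\quad j=1,\dots,n, \tag{4}$$

$$\Omega\bullet\mathcal A(x^0)=0,\qquad \lambda_i(h_i^Tx^0-b_i)=0,\quad i\in I_2. \tag{5}$$

Fix $x^0\in\mathcal X$. Condition (4) says that $c+\nabla\varphi_y=0$. In view of the signs in (3), condition (5) says that $\varphi_y(x^0)=0$. Thus a multiplier $y$ satisfies (4), (5) exactly when the *residual*

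$$R(y):=\|c+\nabla\varphi_y\|^2+\varphi_y(x^0)^2$$

vanishes. The proof of the theorem rests on the following lemma.

**Lemma 2** *The function $R$ attains its minimum on $K$.*

**Proof.** Take a minimizing sequence $y^k=(\Pi^k,\Gamma^k,\lambda^k)\in K$. Since $R(y)$ depends only on $\varphi_y$, we may assume that $y^k$ has the least norm in the closed set $\{y\in K:\ \varphi_y=\varphi_{y^k}\}$. If the sequence has an accumulation point, that point is a minimizer.

Suppose it has none. Then $\|y^k\|\to\infty$ and, after passing to a subsequence,

$$y^k/\|y^k\|\to z=(\Pi,\Gamma,\lambda)\in K,\qquad \|z\|=1.$$

The values $R(y^k)$ are bounded, hence so are $\nabla\varphi_{y^k}$ and $\varphi_{y^k}(x^0)$. Dividing by $\|y^k\|$ and passing to the limit gives $\nabla\varphi_z=0$ and $\varphi_z(x^0)=0$. Thus $\varphi_z\equiv0$, and $\Pi=0$ by Lemma 1(b).

It follows that $y^k-z\in K$ for large $k$. Indeed, the subtraction leaves $\Pi^k$ unchanged, and for each $i\in I_2$ either $\lambda_i=0$ or $\lambda_i^k\to+\infty$. Moreover, $\varphi_{y^k-z}=\varphi_{y^k}$. But $\langle y^k,z\rangle\to+\infty$, so for large $k$

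$$\|y^k-z\|^2=\|y^k\|^2-2\langle y^k,z\rangle+1<\|y^k\|^2.$$

This contradicts the choice of $y^k$. ■

**Proof of Theorem 1.** *Sufficiency.* If $y\in K$ and $R(y)=0$, then for every $x\in\mathcal X$

$$c^T(x-x^0)=\varphi_y(x^0)-\varphi_y(x)=-\varphi_y(x)\ge0.$$

*Necessity.* By Lemma 2, there is a minimizer $y$ of $R$ on $K$. Put

$$d:=-(c+\nabla\varphi_y),\qquad \tau:=-\varphi_y(x^0)\ge0.$$

For $w\in K$ and $\varepsilon\ge0$ we have $y+\varepsilon w\in K$. Hence the function

$$R(y+\varepsilon w)=\|d-\varepsilon\nabla\varphi_w\|^2+(\tau-\varepsilon\varphi_w(x^0))^2$$

has a nonnegative derivative at $\varepsilon=0$, that is,

$$d^T\nabla\varphi_w+\tau\varphi_w(x^0)\le0\quad\forall w\in K. \tag{6}$$

For $w=y$ all $\varepsilon\ge-1$ are admissible, so (6) is then an equality. It reads $d^T(-c-d)-\tau^2=0$, or

$$c^Td=-\|d\|^2-\tau^2=-R(y). \tag{7}$$

Consider the point

$$x^1:=x^0+\frac{d}{1+\tau}. \tag{8}$$

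By (6) and the feasibility of $x^0$,

$$(1+\tau)\varphi_w(x^1)=\varphi_w(x^0)+\big(d^T\nabla\varphi_w+\tau\varphi_w(x^0)\big)\le0\quad\forall w\in K.$$

Thus $x^1\in\mathcal X$ by Lemma 1(a). By (7),

$$c^Tx^1=c^Tx^0-\frac{R(y)}{1+\tau}.$$

If $x^0$ is optimal, this forces $R(y)=0$. ■

**Remark 1** *The optimality of $x^0$ was used only in the last sentence. If $x^0$ is feasible but not optimal, the minimum of $R$ is positive and (8) is a strictly better feasible point.*

The vector form of the criterion [8, Theorem 3] follows as well. Let $m_1,\dots,m_{s_*}$ be the columns of $M$.

**Corollary 1** *A point $x^0\in\mathcal X$ is optimal in problem (1) if and only if there exist nonzero vectors $\theta_1,\dots,\theta_q\in\mathbb R^{p_*}$ with $0\le q\le\min\{n,p_*\}$, vectors $\gamma_1,\dots,\gamma_{s_*}\in\mathbb R^s$, and $\lambda\in\mathbb R^I$ such that*

$$\sum_{r=1}^q\theta_r^TN^TA_jN\theta_r+\sum_{i=1}^{s_*}\gamma_i^TA_jm_i+c_j+\sum_{i\in I}\lambda_ih_{ij}=0,\quad j=1,\dots,n,$$

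$$\theta_r^TN^T\mathcal A(x^0)N\theta_r=0,\ \ r=1,\dots,q;\qquad \lambda_i\ge0,\ \ \lambda_i(h_i^Tx^0-b_i)=0,\ \ i\in I_2.$$

**Proof.** Substitute $\Pi=\sum_{r=1}^q\theta_r\theta_r^T$, $q\le p_*$, and $\Gamma=(\gamma_1,\dots,\gamma_{s_*})$ into (4), (5). In view of the signs in (3), this gives the statement except for the bound $q\le n$.

That bound comes from Carathéodory's reduction. If $q>n$, the vectors $v_r:=(\theta_r^TN^TA_jN\theta_r)_{j=1}^n$ are linearly dependent, so $\sum_r\mu_rv_r=0$ for some numbers with $\max_r\mu_r=1$. Replace each $\theta_r$ by $\sqrt{1-\mu_r}\,\theta_r$ and discard the zero vectors. All conditions are preserved and $q$ decreases. Repeat until $q\le n$. ■

### 3.2 Example

The following problem illustrates formula (8) and the role of immobility in Lemma 2:

$$\min\ (x_1-x_2)\quad\text{s.t.}\quad\begin{pmatrix}-1&x_1\\x_1&0\end{pmatrix}\preceq0,\quad x_2\le0.$$

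Here $\mathcal X=\{x:\ x_1=0,\ x_2\le0\}$, and we may take $M=(0,1)^T$ and $N=(1,0)^T$. With $\gamma$ denoting the first entry of $\Gamma$, we have $\varphi_y(x)=-\Pi+\gamma x_1+\lambda x_2$. At the point $x^0=(0,-a)^T$, $a\ge0$, the residual is

$$R(y)=(1+\gamma)^2+(\lambda-1)^2+(\Pi+a\lambda)^2.$$

Its minimum $a^2/(1+a^2)$ is attained at $\Pi=0$, $\gamma=-1$, $\lambda=1/(1+a^2)$. For $a=0$, this proves that the origin is optimal. For $a=1$, we get $d=(0,1/2)^T$ and $\tau=1/2$, and (8) gives the better point $x^1=(0,-2/3)^T$.

Now take $x^0=0$ and use the classical multipliers instead: $\Upsilon=0$ and any $\Omega=(\omega_{ij})\in\mathcal P(2)$. The residual becomes $(1+2\omega_{12})^2+(\lambda-1)^2+\omega_{11}^2$. It tends to zero along

$$\Omega^k=\begin{pmatrix}1/k&-1/2\\-1/2&k/4\end{pmatrix},\qquad\lambda^k=1,$$

but it never vanishes, since $\omega_{11}=0$ forces $\omega_{12}=0$. The limit direction has the matrix part $MM^T\neq0$, and subtracting it from $\Omega^k$ destroys positive semidefiniteness. Lemma 1(b) excludes exactly this obstruction for the cone $K$.

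## 4 Comparison with other proofs

**The original proof.** The argument in [8] starts from a discretization theorem for convex semi-infinite problems, adapted from [3]. From it, the authors derive the equivalence of three CQs, and then the strict feasibility of $N^T\mathcal A(x)N\preceq0$ on the polyhedron $\bar Q=\{x\in Q:\ \mathcal A(x)M=0\}$. The multipliers are finally supplied by a theorem quoted from [3].

**The proof by maximum rank.** The shortest earlier route that we know replaces the semi-infinite part by an averaging argument. A feasible matrix $\mathcal A(\bar x)$ of maximum rank has kernel $\mathcal M$, so $N^T\mathcal A(\bar x)N\prec0$. One then applies strong duality to the reduced problem. For problems in equality form, this is the route of [11, Proposition 4 and Lemma 3].

That argument is brief, but it only reduces Theorem 1 to its strictly feasible case, where the existence of multipliers remains to be proved. The reduced problem also contains the polyhedron $\bar Q$, whose inequalities may have no strict solution. It therefore requires the partially polyhedral form of strong duality. This form is stated in [9, Proposition 2] and is derived there from Rockafellar's theorem on conjugates of sums with polyhedral terms [13, Theorem 20.1].

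Placing the linear inequalities on the diagonal of $\mathcal A(x)$ does not by itself avoid this requirement. The inequalities that are active on all of $\mathcal X$ become immobile, and the sign conditions on their multipliers are lost.

A complete proof along this route thus has three ingredients, none of which is needed in section 3:

| Ingredient of the known proofs | What replaces it here |
|---|---|
| A strictly feasible point of the reduced problem | Definition (2), used directly in Lemma 1(b) |
| Strong duality under strict feasibility | The derivative (6) at a minimizer of $R$, and the point (8) |
| Farkas' lemma or polyhedral convex analysis for $\bar Q$ | The subtraction $y^k-z$ in Lemma 2 |

**Elementary proofs of related results.** Haeser and Santos [6] recently gave an elementary penalty proof of the existence of multipliers in nonlinear conic programming. Their main result assumes Robinson's CQ. The reduced problem can violate this CQ, for instance when the description of $Q$ contains two opposite inequalities.

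In method, the closest work is Kager's proof of Farkas' lemma [7], which consists of one compactness argument and one variation at a nearest point. Section 3 has the same two steps, and Lemma 1 is all that the matrix constraint adds.

Both classical results on which the earlier proofs rely are obtained here as special cases. If $\mathcal A(\bar x)\prec0$ for some $\bar x\in Q$, then $\mathcal M=\{0\}$, and Theorem 1 with $N$ equal to the identity is the multiplier theorem quoted as [8, Theorem 1]. If $\mathcal A(x)$ is a constant negative definite matrix, all $b_i$ are zero and $x^0=0$, then Theorem 1 is Farkas' lemma.

## 5 Conclusions

We have given a self-contained proof of the optimality criterion of Kostyukova and Tchemisova for linear SDP problems with arbitrary polyhedral constraints and without any CQ. The subspace of immobile indices enters through one fact: a multiplier that combines the constraints into the zero function has no semidefinite part. This fact makes the least squares problem for the multipliers solvable at every feasible point. Its solution either certifies that the point is optimal or produces the better feasible point (8). As in the original criterion, a basis of $\mathcal M$ is taken as given; an algorithm for finding one is described in [8, section 5].
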